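# Universal Discounts and Sharp Error Rates for NDCG Type Ranking Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ranking measure should give the same verdict on two ranking functions for almost all large datasets. Wang et al. (2013) called this property consistent distinguishability. They proved that NDCG with logarithmic discount has it whenever the two relevance curves are different and Hölder continuous. We sharpen their theorem and determine its scope. For the logarithmic discount we remove the smoothness assumption and find the probability of a wrong verdict. If the curves first differ in their $K$-th logarithmic moment, with $K\ge2$, this probability is $\exp(-(I+o(1))N/\log^{2K-2}N)$ for an explicit $I$. We then characterize, among all nonincreasing discounts, the *universal* ones, which distinguish every pair with different curves. They are the discounts that vary regularly to all orders, with indices that satisfy a Müntz condition and with all terms above the sampling noise. For mixtures of power laws the criterion is the divergence of a single series. In particular $(1+r)^{-\beta}/\log(1+r)$ is universal for $0<\beta<1$, and its NDCG has a limit that depends on the ranking function. Finally, no discount has exponentially small error for all pairs, while every subexponential rate is attained by some discount.

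## 1 Introduction

Search engines and recommender systems choose between ranking functions by scoring them on data. A common score is the Normalized Discounted Cumulative Gain (NDCG) [10]. It weights the relevance of the item at rank $r$ by a discount $D(r)$, usually $1/\log(1+r)$. Much of its theory takes the discount as given. Examples are the study of consistent surrogate losses [15] and of relations between ranking measures [14]. The behavior of such measures on long lists was considered in [4, 9].

The work closest to ours is that of Wang, Wang, Li, He, Liu and Chen [17]. They showed that the standard, logarithmic NDCG tends to $1$ for every ranking function. Their main theorem says that it nevertheless distinguishes any two ranking functions whose relevance curves are different and Hölder continuous. Their proof bounds the probability of a wrong verdict on some dataset of size at least $N$ by $O(e^{-N^{1/5}})$. For the discounts $r^{-\beta}$, $0<\beta<1$, they found an informative limit but needed further conditions for distinguishability. For summable discounts they gave a negative result. They also asked for a characterization of the feasible discounts, and their answer consists of these particular families. Three questions remain.

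- How likely is standard NDCG to give the wrong verdict, and is smoothness needed?
- Exactly which discounts distinguish all pairs? Can such a discount have an informative limit?
- How reliable can NDCG be made by choosing the discount?

Our answers use several classical ideas. DCG is a linear function of concomitants of order statistics, whose limit theory goes back to [1, 18]. Moderate deviations of rank statistics and $L$-statistics are obtained by linearization in [11, 7], and we follow that approach. Regular variation of arbitrary order was developed by Omey and Segers [13]. There an asymptotic expansion is assumed and its form is derived. Here we have to derive the existence of the expansion from the stability of verdicts. The lexicographic structure that appears is familiar from ordered vector spaces [8]. From [17] we take the pseudo-expectation and the use of logarithmic moments.

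### 1.1 Our Results

We begin with standard NDCG. Theorem 1 shows that it distinguishes every pair with different relevance curves, without any continuity. The error probability is exponentially small if the first logarithmic moments differ. In all other cases we find the logarithm of the error probability asymptotically, including the constant.

Our main result, Theorem 2, is a necessary and sufficient condition for a discount to distinguish all pairs. Nothing beyond monotonicity is assumed about the discount. Theorem 3 puts the condition in closed form for mixtures of power laws, a class that contains the logarithmic discount. It yields discounts that combine the distinguishing power of the logarithm with the informative limit of a power law.

Theorem 4 settles the third question. An error rate $e^{-cN}$ for all pairs is impossible, and $e^{-N/\omega(N)}$ is possible for any $\omega(N)\to\infty$.

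Section 2 fixes notation and Section 3 states the results. Appendices A–C prove Theorem 2. Appendices D and E prove the other results.

## 2 Preliminaries

Let $(x_1,y_1),(x_2,y_2),\dots$ be i.i.d. copies of $(X,Y)$, and let $S_n$ consist of the first $n$. We assume $Y\in[0,1]$, which after scaling covers every finite set of nonnegative relevance grades. A ranking function is a measurable real function $f$ such that $f(X)$ has no atoms. Write $y^f_{(r)}$ for the label of the item in $S_n$ with the $r$-th largest score.

A *discount* is a nonincreasing function $D:\{1,2,\dots\}\to[0,\infty)$ with $D(1)>0$. It does not depend on $n$, and its limit is denoted by $D(\infty)$. Put
$$\mathrm{DCG}_D(f,S_n)=\sum_{r=1}^nD(r)\,y^f_{(r)}.$$
Dividing by the largest such sum over all orderings of $S_n$ gives $\mathrm{NDCG}_D(f,S_n)$, with $0/0=0$. The denominator does not depend on $f$. So the verdict of NDCG on $f_0,f_1$ is the sign of
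$$W_n=\mathrm{DCG}_D(f_0,S_n)-\mathrm{DCG}_D(f_1,S_n).$$

Let $\tilde f(x)=\Pr[f(X)\le f(x)]$ and $U^f=1-\tilde f(X)$. Then $U^f$ is uniform on $[0,1]$, and small values correspond to top ranks. The *relevance curve* of $f$ is $\eta^f(u)=\mathbb E[Y\mid U^f=u]$, which is $\overline y^f(1-u)$ in the notation of [17]. For a pair $f_0,f_1$ put $\Delta=\eta^{f_0}-\eta^{f_1}$. Note that $\int_0^1\Delta=0$. The pair is *substantially different* if $\Delta$ is not almost everywhere zero.

**Definition 1** ([17]). Let
$$\mathrm{err}(N)=\min_{b\in\{0,1\}}\Pr\big[(-1)^bW_n\le0\text{ for some }n\ge N\big].$$
The pair is *consistently distinguishable* if $\mathrm{err}(N)=O(N^{-a})$ for every $a>0$. In that case $f_b$ *wins*, where $b$ is the minimizer for large $N$.

**Definition 2.** A discount is *universal* if, for every distribution of $(X,Y)$, every substantially different pair is consistently distinguishable.

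A positive measurable function $\Phi$ is *regularly varying* with index $\gamma$ if $\Phi(\lambda t)/\Phi(t)\to\lambda^\gamma$ as $t\to\infty$, for all $\lambda>0$. This implies $\Phi(t)=t^{\gamma+o(1)}$; see [2]. We need a version for densities.

**Definition 3.** Let $\phi$ be bounded and measurable on $(0,\infty)$, and let $\Phi(t)=\int_0^t\phi$. We call $\phi$ *regular of order* $\gamma>0$ if $\Phi(t)\ne0$ for large $t$ and
$$\frac1{\Phi(t)}\int_0^t\phi(x)g(x/t)\,dx\ \longrightarrow\ \gamma\int_0^1g(u)u^{\gamma-1}du\qquad\text{for all }g\in L^\infty(0,1).$$

By the Dunford–Pettis theorem, this says that $|\Phi|$ is regularly varying with index $\gamma$ and that the functions $u\mapsto t\phi(tu)/\Phi(t)$ are uniformly integrable on $(0,1)$ for large $t$. The order is unique and at most $1$. By Karamata's theorem and the uniform convergence theorem [2], a bounded regularly varying function with index $\gamma-1>-1$ is regular of order $\gamma$.

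Positive constants $c,C$ may depend on the discount and on the pair, but not on $n$ or $N$. We write $a\asymp b$ if $cb\le a\le Cb$ for large values of the argument.

## 3 Main Results

### 3.1 Standard NDCG

Define the logarithmic moments $m_k=\int_0^1\Delta(u)\log^k(1/u)\,du$, and put
$$\psi_i=\int_{U^{f_i}}^1\frac{Y-\eta^{f_i}(u)}{u}\,du\quad(i=0,1),\qquad \tau^2=\mathrm{Var}(\psi_0-\psi_1).$$

**Theorem 1.** *Let $D(r)=1/\log(1+r)$, and let $f_0,f_1$ be substantially different. There is a least $K\ge1$ with $m_K\neq0$. The pair is consistently distinguishable, and $f_0$ wins if and only if $m_K>0$.*

1. *If $K=1$, then $\mathrm{err}(N)\le e^{-cN}$ for large $N$. If $Y$ takes finitely many values, then also $\mathrm{err}(N)\ge e^{-CN}$.*
2. *If $K\ge2$, then*
$$\lim_{N\to\infty}\frac{\log^{2K-2}N}{N}\,\log\mathrm{err}(N)=-\frac{m_K^2}{2\tau^2}.$$
*The right side is read as $-\infty$ if $\tau=0$. For binary labels, $\tau>0$.*

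See Appendix E for the proof. Every $K\ge1$ occurs, even for polynomial curves, because $m_0,\dots,m_K$ are linearly independent functionals on polynomials.

### 3.2 Characterization of Universal Discount Functions

We examine a discount by removing its leading term repeatedly. Start with $D_0(t)=D(\lceil t\rceil)$ and $\gamma_0=1$, and define
$$D_{j+1}(t)=D_j(t)-(1+\gamma_j)\int_0^1\lambda D_j(\lambda t)\,d\lambda,\qquad F_j(t)=\int_0^tD_j. \tag{1}$$
For $j\ge1$, the number $\gamma_j$ is the order of $D_j$. The recursion stops if $D_j$ is not regular. Step $j$ annihilates the function $t^{\gamma_j-1}$. In particular the first step removes constants, which do not affect $W_n$.

The sampling noise is measured by
$$\sigma_n=\sum_{k<n}\mu_k\sqrt{\min(k,n-k)},\qquad\text{where }\mu_k=D(k)-D(k+1).$$

**Theorem 2.** *A discount $D$ is universal if and only if the following three conditions hold.*

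- **(a)** *$D_j$ is regular for every $j\ge1$.*
- **(b)** *$\sum_j\gamma_j=\infty$.*
- **(c)** *$|F_j(n)|/(\sigma_n\sqrt{\log n})\to\infty$ for every $j\ge1$.*

*If they hold, then for every substantially different pair there are $K\ge1$ and $c>0$ such that, for large $N$,*
$$\mathrm{err}(N)\le2\sum_{n\ge N}\exp\big(-cF_K(n)^2/\sigma_n^2\big). \tag{2}$$
*For pairs with Hölder continuous $\Delta$, conditions (a) and (c) suffice for this conclusion. If any of the three conditions fails, there is a counterexample to universality with binary labels in which $f_1$ ranks at random.*

Appendix A contains the proof. Each level $j$ gives NDCG one more linear test to apply to $\Delta$, and the first test that is not tied decides the verdict. Condition (b) says that the tests determine $\Delta$. Condition (c) says that each test can be seen through the noise.

One consequence is that universality forces the discount to be nearly a power law.

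**Corollary 1.** *If $D$ is universal, then $D(r)=D(\infty)+r^{-\beta}L(r)$, where $0\le\beta<1$ and $L$ is regularly varying with index $0$.*

### 3.3 Mixtures of Power Laws

Let $\nu$ be a nonzero positive measure on $(0,\infty)$ with $\int2^{-s}\nu(ds)<\infty$, and consider
$$D(r)=\int(1+r)^{-s}\,\nu(ds).$$
Lebesgue measure gives the standard discount. Let $\Sigma\subseteq[0,\infty)$ be the closed support of $\nu$, and put
$$\beta=\min\Sigma,\qquad\beta^*=\min\{1,\beta+\tfrac12\},\qquad\Sigma^*=\Sigma\cap[0,\beta^*).$$

**Theorem 3.** *For such a discount the following hold.*

1. *$D$ is universal if and only if $\sum_{s\in\Sigma^*}(1-s)=\infty$. (The sum is infinite when $\Sigma^*$ is uncountable.)*
2. *$D$ consistently distinguishes all substantially different pairs with Hölder continuous curves if and only if $\Sigma^*$ is infinite. If $\Sigma^*$ is finite, it fails on a pair with $C^\infty$ curves.*

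Part 2 identifies the mixtures for which the main theorem of [17] holds under its original hypothesis. Here are some examples.

- No finite sum of powers $(1+r)^{-s}$ with positive coefficients is universal.
- For $a>0$ and $\beta\ge0$, the discount $(1+r)^{-\beta}/\log^a(1+r)$ is universal if and only if $\beta<1$. Here $\nu$ has density $(s-\beta)^{a-1}/\Gamma(a)$ on $(\beta,\infty)$.
- The discount $\sum_{k\ge2}2^{-k}(1+r)^{-1+1/k}$ is universal. With $1/k^2$ in place of $1/k$, condition (b) alone fails.
- For $s>0.1$, the discount $(1+r)^{-0.1}+(1+r)^{-s}/\log(1+r)$ is universal if and only if $s<0.6$.

So the rate of decay alone does not decide universality. The second example also shows that one does not have to choose between distinguishing all pairs and having an informative limit.

**Corollary 2.** *For $0<\beta<1$, the discount $D(r)=(1+r)^{-\beta}/\log(1+r)$ is universal. For binary labels with $\pi=\Pr[Y=1]>0$ and every ranking function $f$,*
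$$\mathrm{NDCG}_D(f,S_n)\ \to\ \frac{1-\beta}{\pi^{1-\beta}}\int_0^1\eta^f(u)u^{-\beta}du\qquad\text{in probability.}$$

This is the limit found in [17] for $r^{-\beta}$. Theorem 3 and both corollaries are proved in Appendix D.

### 3.4 The Best Possible Error Rate

**Theorem 4.**

1. *For every discount there is a substantially different pair with $\limsup_N N^{-1}\log\mathrm{err}(N)=0$.*
2. *For every function $\omega(N)\to\infty$ there is a discount such that every substantially different pair satisfies $\mathrm{err}(N)\le e^{-N/\omega(N)}$ for all large $N$.*

Thus the logarithmic loss in Theorem 1 can be replaced by an arbitrarily slowly growing loss, but it cannot be removed. The proof is in Appendix E.

## A Proof of Theorem 2: the Key Lemmas

We state six lemmas and deduce Theorem 2 from them. The lemmas are proved in Appendix B. A constant discount has $W_n=0$ and $D_1=0$, so it is not universal and it fails (a). From now on $D$ is not constant. Then $\sigma_n\ge D(1)-D(n)\ge c$ for large $n$.

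Let $L^\infty$ be the real space $L^\infty(0,1)$, with norm $\|\cdot\|$ and with functions extended by zero. Let $V_1=\{h\in L^\infty:\int h=0\}$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. For $h\in L^\infty$ define
$$\Lambda_n(h)=\sum_{r=1}^nD(r)\,\mathbb E\,h(U_{(r)}),\qquad R_t(h)=\int_0^tD_0(x)h(x/t)\,dx,$$
where $U_{(1)}<\dots<U_{(n)}$ are uniform order statistics and $\Lambda_0=0$. Then $\mathbb EW_n=\Lambda_n(\Delta)$, and $R_n(\Delta)$ is a version of the pseudo-expectation of [17].

For $0<\lambda\le1$ let $T_\lambda h(u)=h(u/\lambda)$. This is an isometry of $L^\infty$ into itself. A subspace is *invariant* if every $T_\lambda$ maps it into itself. We have
$$R_t(T_\lambda h)=R_{\lambda t}(h),\qquad\Lambda_n(T_\lambda h)=\mathbb E\,\Lambda_B(h),\quad B\sim\mathrm{Bin}(n,\lambda). \tag{3}$$
The second identity holds because the $B$ sample points in $(0,\lambda)$ occupy the first $B$ ranks and are conditionally uniform on $(0,\lambda)$.

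For $h\in V_1$ let $H(u)=\int_0^uh$, which vanishes for $u\ge1$. Since $D_0(x)=D(\infty)+\sum_k\mu_k\mathbf 1\{x\le k\}$,
$$R_t(h)=\sum_{k}\mu_k\,tH(k/t). \tag{4}$$
Each function $t\mapsto tH(k/t)$ is $2\|h\|$-Lipschitz, so $t\mapsto R_t(h)$ is Lipschitz. Put $\chi=\mathbf 1_{(0,1/2)}-\mathbf 1_{(1/2,1)}$ and
$$A(t)=R_t(\chi)=\sum_{k<t}\mu_k\min(k,t-k).$$
From (4), the definition of $\sigma_n$ and the Cauchy–Schwarz inequality,
$$|R_t(h)|\le\|h\|A(t)\quad(h\in V_1),\qquad A(n)/\sqrt n\le\sigma_n\le\sqrt{D(1)A(n)}. \tag{5}$$

**Definition 4.** Let $h\in V_1$ with $\|h\|\le1/2$. Take $X=(U,U')$ uniform on the unit square and binary $Y$ with $\Pr[Y=1\mid X]=\frac12+h(U)$. The *test pair* of $h$ is $f_0=-U$, $f_1=-U'$. Its curves are $\frac12+h$ and $\frac12$, so $\Delta=h$.

The first two lemmas bound the fluctuations of $W_n$ from above and below.

**Lemma 1.** *There are absolute constants $C_0,c_0$ such that, for every pair, $p\ge1$ and $x>0$,*
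$$\|W_n-R_n(\Delta)\|_p\le C_0\sqrt p\,\sigma_n,\qquad\Pr[|W_n-R_n(\Delta)|\ge x]\le2e^{-c_0x^2/\sigma_n^2}.$$

Applying this to test pairs and scaling gives
$$|\Lambda_n(h)-R_n(h)|\le2C_0\|h\|\sigma_n\qquad(h\in V_1). \tag{6}$$

**Lemma 2.** *Consider the test pair of $h$.*

1. *If it is consistently distinguishable, then $\liminf_n\pm\Lambda_n(h)\ge(D(1)-D(\infty))/4$ for one choice of sign.*
2. *If $1\le q\le n/2$ is an integer and $A(n)\sqrt{q/n}\ge8|R_n(h)|+32C_0\sigma_n$, then $\mathrm{err}(n)\ge e^{-3q}/4$.*

The next two lemmas concern the Mellin transform $\hat h(z)=\int_0^1h(u)u^{z-1}du$. It is analytic for $\operatorname{Re}z>0$ and determines $h$. Let $\gamma_0=1$, let $\gamma_1,\gamma_2,\dots$ be arbitrary numbers in $(0,1]$, and use them in (1). Define
$$J_\gamma g(u)=g(u)-(1+\gamma)\int_0^1g(u/\lambda)\,d\lambda,\qquad Q_j=J_{\gamma_0}\cdots J_{\gamma_{j-1}},\qquad h_j=Q_j\mathbf 1.$$
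These operators are bounded on $L^\infty$ and commute with every $T_\lambda$. Let $V_j$ be the space of $h\in L^\infty$ such that $\hat h$ vanishes at $\gamma_0,\dots,\gamma_{j-1}$, counted with multiplicity. For $j=1$ this agrees with the earlier definition.

**Lemma 3.** *The space $V_j$ is closed and invariant, and $V_j=Q_jL^\infty$. Moreover,*
$$\widehat{Q_jg}(z)=\hat g(z)\prod_{i<j}\frac{z-\gamma_i}{z+1},\qquad R_t(Q_jg)=\int_0^tD_j(x)g(x/t)\,dx. \tag{7}$$
*In particular $R_t(h_j)=F_j(t)$. Each functional $g\mapsto\Lambda_n(Q_jg)$ is integration against a function in $L^1(0,1)$.*

**Lemma 4.** *Let $V_\infty=\bigcap_jV_j$. If $\sum\gamma_j=\infty$, then $V_\infty=\{0\}$. If $\sum\gamma_j<\infty$, then $V_\infty$ contains a nonzero function that tends to $0$ as $u\to0$. In both cases $V_\infty$ contains no nonzero Hölder continuous function.*

The fifth lemma is the main step. It turns stability of signs into an asymptotic formula.

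**Lemma 5.** *Suppose all test pairs with $h\ne0$ are consistently distinguishable. Let $V\subseteq V_1$ be a nonzero closed invariant subspace. Then there are $v\in V$, a bounded linear functional $\ell$ on $V$ with $\ell(v)=1$, and $\gamma\in[0,1]$, such that for all $h\in V$ and $0<\lambda\le1$,*
$$\frac{\Lambda_n(h)}{\Lambda_n(v)}\to\ell(h),\qquad\ell(T_\lambda h)=\lambda^\gamma\ell(h),\qquad\Lambda_n(v)\ge n^{\gamma-o(1)}.$$

**Lemma 6.** *Suppose $A$ is regularly varying with index $\gamma>0$. Then $\sigma_n\asymp A(n)/\sqrt n$ if $\gamma>1/2$, and $\sigma_n=n^{o(1)}$ if $\gamma\le1/2$. If $D_1$ is regular of order $\gamma$, then $A(t)\sim c|F_1(t)|$ for some $c>0$, so these conclusions apply.*

**Proof of Theorem 2.** *Sufficiency.* Assume (a) and (c), and let $\Delta\ne0$. Assume also that (b) holds or that $\Delta$ is Hölder continuous. By Lemma 4 there is a largest $K\ge1$ with $\Delta\in V_K$. By Lemma 3, $\Delta=Q_Kg$ for some $g\in L^\infty$. Since $\Delta\notin V_{K+1}$, we have $\hat g(\gamma_K)\neq0$. Now (7) and (a) give
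$$R_n(\Delta)\sim\gamma_K\,\hat g(\gamma_K)\,F_K(n). \tag{8}$$
The function $F_K$ is continuous and eventually nonzero, so its sign is eventually constant. Lemma 1 with $x=|R_n(\Delta)|$ and a union bound give (2). By (c), the terms in (2) decay faster than every power of $n$.

*Necessity.* Assume only that all test pairs with $h\ne0$ are consistently distinguishable.

*Step 1: the indices.* Suppose $\gamma_0,\dots,\gamma_{j-1}$ have been chosen, where $j\ge1$. Apply Lemma 5 to $V_j$, obtaining $v$, $\ell$ and $\gamma$. By Lemma 3, the functional $g\mapsto\ell(Q_jg)$ on $L^\infty$ is nonzero, and it is a pointwise limit of a sequence of functionals with $L^1$ densities. Since $L^1$ is weakly sequentially complete [6, IV.8.6], it has a density $w\in L^1$. As $T_\lambda\mathbf 1=\mathbf 1_{(0,\lambda)}$,
$$\int_0^\lambda w=\ell(T_\lambda h_j)=\lambda^\gamma\ell(h_j).$$
Because $w\ne0$, we get $\ell(h_j)\ne0$. Letting $\lambda\to0$ shows that $\gamma>0$. Hence $w(u)=\ell(h_j)\gamma u^{\gamma-1}$. Set $\gamma_j=\gamma$. By induction we obtain a sequence in $(0,1]$ such that, for all $j\ge1$ and $g\in L^\infty$,
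$$\frac{\Lambda_n(Q_jg)}{\Lambda_n(h_j)}\to\gamma_j\hat g(\gamma_j),\qquad|\Lambda_n(h_j)|\ge n^{\gamma_j-o(1)}. \tag{9}$$
Define $D_j$ and $F_j$ by (1) with this sequence.

*Step 2: $A$ is regularly varying with index $\gamma_1$.* By (5) and (6), $\Lambda_n(h)=R_n(h)+O(\sqrt{A(n)})$ for each $h\in V_1$. Taking $h=h_1$ and using (5) and (9), we see that $A(n)\to\infty$ and $\Lambda_n(h_1)=O(A(n))$. Taking $h=\chi$ gives $\Lambda_n(\chi)\sim A(n)$. So the functional $\ell$ obtained for $j=1$ has $\ell(\chi)\ne0$. For $\lambda\le1$ it follows that
$$\frac{A(\lambda n)}{A(n)}=\frac{R_n(T_\lambda\chi)}{R_n(\chi)}\to\frac{\ell(T_\lambda\chi)}{\ell(\chi)}=\lambda^{\gamma_1}.$$
Since $A$ is Lipschitz and tends to infinity, the limit also holds along real arguments.

*Step 3: condition (c).* If $\gamma_1\le1/2$, then $\sigma_n=n^{o(1)}$ by Lemma 6, and (c) follows from (6) and (9). If $\gamma_1>1/2$, then $\sigma_n=O(A(n)/\sqrt n)$. Suppose that $|F_j(n)|\le C\sigma_n\sqrt{\log n}$ for infinitely many $n$. For the large ones among them, Lemma 2(2) applies to $h_j/(2\|h_j\|)$ with $q=\lceil C'\log n\rceil$. Thus $\mathrm{err}(n)\ge cn^{-3C'}$ infinitely often, a contradiction.

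*Step 4: condition (a).* By (c) and (6), we may replace $\Lambda_n$ by $R_n$ in (9). Since $R_t(Q_jg)$ is Lipschitz in $t$ and $|F_j(n)|\to\infty$, we may then replace $n$ by a real variable. By (7), $D_j$ is regular of order $\gamma_j$. In particular, our sequence is the one defined in Section 3.2.

*Step 5: condition (b).* Suppose $\sum\gamma_j<\infty$, and let
$$V=\{h\in V_\infty:\|h\mathbf 1_{(0,\lambda)}\|\to0\text{ as }\lambda\to0\}.$$
This space is closed and invariant, and it is nonzero by Lemma 4. Take $v,\ell,\gamma$ from Lemma 5. For each $j$ we have $v\in V_j$, so $\Lambda_n(v)=O(|F_j(n)|)$ by (6), (7), (a) and (c). Since $|F_j(n)|=n^{\gamma_j+o(1)}$, we get $\gamma\le\inf_j\gamma_j=0$.

Given an integer $m$, choose $\lambda<1$ with $|v|\le1/m$ a.e. on $(0,\lambda)$, and put $h=\sum_{i=0}^{m-1}T_{\lambda^i}v$. At each $u$, at most one of the arguments $u/\lambda^i$ lies in $(\lambda,1]$. Hence $\|h\|\le\|v\|+1$. But $\ell(h)=m$ because $\gamma=0$. This contradicts the boundedness of $\ell$. ∎

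## B Proofs of the Key Lemmas in Appendix A

We use two technical claims, which are proved in Appendix C. Put
$$Z_k^f=\sum_{r\le k}y^f_{(r)},\qquad\Xi_k=Z_k^{f_0}-Z_k^{f_1}-n\int_0^{k/n}\Delta.$$

**Claim 1.** *There is an absolute constant $C_0$ such that, for $1\le k\le n$ and $p\ge1$,*
$$\Big\|Z_k^f-n\int_0^{k/n}\eta^f\Big\|_p\le C_0\sqrt{pk},\qquad\|\Xi_k\|_p\le C_0\sqrt{p\min(k,n-k)}.$$

**Claim 2.** *Let $a_r\ge0$ for $1\le r\le n/2$, and let $\varepsilon_r$ be independent uniform signs. For every integer $1\le q\le n/2$,*
$$\Pr\Big[\sum a_r\varepsilon_r\ge\tfrac12\sqrt{q/n}\sum a_r\Big]\ge e^{-3q}.$$

**Proof of Lemma 1.** Since $Z_n^{f_0}=Z_n^{f_1}$, summation by parts and (4) give
$$W_n-R_n(\Delta)=\sum_{k<n}\mu_k\Xi_k. \tag{10}$$
Claim 1 and Minkowski's inequality give the moment bound. The tail bound follows from the usual equivalence of sub-Gaussian moments and tails. ∎

**Proof of Lemma 2.** In the list produced by $f_1$, pair rank $r$ with rank $n+1-r$, for $r\le n/2$. Let $\mathcal G$ be generated by all $(U_i,y_i)$ and by the unordered pair of items at each such pair of ranks. The ordering by $f_1$ is uniform and independent of the $(U_i,y_i)$. Hence, given $\mathcal G$, the variable $W_n$ has the law of
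$$M+\sum_{r\le n/2}a_r\varepsilon_r,\qquad M=\mathbb E[W_n\mid\mathcal G],\quad a_r=\tfrac12\xi_r\big(D(r)-D(n+1-r)\big).$$
Here $\xi_r$ indicates that the two labels in pair $r$ differ. Since $\int h=0$, the $\xi_r$ are independent fair bits.

(1) We have $\mathbb E|W_n|\ge\mathbb Ea_1=(D(1)-D(n))/4$, and $|W_n|\le nD(1)$. If $f_b$ wins, then
$$(-1)^b\Lambda_n(h)\ge\mathbb E|W_n|-2nD(1)\Pr[(-1)^bW_n\le0].$$
The last term tends to $0$.

(2) We have $\sum_{r\le n/2}(D(r)-D(n+1-r))=\sum_{k<n}\mu_k\min(k,n-k)=A(n)$. By the symmetry $\xi\leftrightarrow1-\xi$, the event $\sum a_r\ge A(n)/4$ has probability at least $1/2$. By Lemma 1, $\mathbb E|M-R_n(h)|\le C_0\sigma_n$. So $|M|\le|R_n(h)|+4C_0\sigma_n$ with probability at least $3/4$.

Both events lie in $\mathcal G$, and their intersection has probability at least $1/4$. On it, the hypothesis gives $\frac12\sqrt{q/n}\sum a_r\ge|M|$. By Claim 2 and symmetry, each of the events $W_n\ge0$ and $W_n\le0$ has probability at least $e^{-3q}/4$. ∎

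**Proof of Lemma 3.** The derivatives of $\hat h$ at a fixed point are bounded functionals of $h$, and $\widehat{T_\lambda h}(z)=\lambda^z\hat h(z)$. So $V_j$ is closed and invariant. Integrating over $\lambda$ gives $\widehat{J_\gamma g}(z)=\frac{z-\gamma}{z+1}\hat g(z)$. This proves the first part of (7) and the inclusion $Q_jL^\infty\subseteq V_j$.

Conversely, suppose $\hat h(\gamma)=0$, and put
$$k(u)=u^{-\gamma}\int_u^1h(x)x^{\gamma-1}dx=-u^{-\gamma}\int_0^uh(x)x^{\gamma-1}dx.$$
The second expression gives $\|k\|\le\|h\|/\gamma$. The first, with Fubini's theorem, gives $\hat k(z)=\hat h(z)/(z-\gamma)$ for $\operatorname{Re}z>\gamma$. So $g=h+(1+\gamma)k$ is bounded and has transform $\frac{z+1}{z-\gamma}\hat h(z)$. That is, $J_\gamma g=h$. Removing the zeros one at a time shows that $V_j\subseteq Q_jL^\infty$.

For bounded $\phi$, a change of variables gives
$$\int_0^t\phi(x)\,(J_\gamma g)(x/t)\,dx=\int_0^t\Big(\phi(x)-(1+\gamma)\int_0^1\lambda\phi(\lambda x)\,d\lambda\Big)g(x/t)\,dx.$$
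Iterating from $\phi=D_0$ proves the second part of (7). The functional $\Lambda_n$ has a polynomial density. Iterating from that density with $t=1$ proves the last assertion. ∎

**Proof of Lemma 4.** This is a form of Müntz's theorem (compare [3]), and we adapt the complex-analytic proof in [16, Chapter 15].

Let $0\neq h\in V_\infty$. We have $|\hat h(z)|\le\|h\|/\operatorname{Re}z$. On the disc $|z-1|<1$ we have $|z|^2<2\operatorname{Re}z$, so $z^2\hat h(z)$ is bounded there. Its zeros therefore satisfy the Blaschke condition, which gives $\sum_j(1-|\gamma_j-1|)=\sum_j\gamma_j<\infty$.

Now suppose $\sum\gamma_j<\infty$. On $\operatorname{Re}z>0$ define
$$\Phi(z)=\frac1{(z+1)^2}\prod_{j\ge0}\frac{z-\gamma_j}{z+\gamma_j}.$$
The product converges locally uniformly, is not identically zero, and has modulus at most $1$. By the Paley–Wiener theorem [16, Theorem 19.2], $\Phi(z)=\int_0^\infty\phi(x)e^{-zx}dx$ for some $\phi\in L^2(0,\infty)$. The function $\phi$ is real because $\Phi$ is real on the positive axis. Its Fourier transform is the boundary function of $\Phi$, which is integrable. By Fourier inversion and the Riemann–Lebesgue lemma, $\phi$ has a bounded version that tends to $0$ at infinity. Then $h(u)=\phi(\log(1/u))$ has $\hat h=\Phi$ and is the required function.

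Finally, let $h\ne0$ be Hölder continuous with exponent $\alpha$. Then
$$z\hat h(z)=h(0)+z\int_0^1(h(u)-h(0))u^{z-1}du$$
is analytic for $\operatorname{Re}z>-\alpha$. It has finitely many zeros in $[0,1]$, counted with multiplicity. So $h\notin V_\infty$. ∎

**Proof of Lemma 5.** Let $0\ne h\in V_1$. Apply Lemma 2(1) to $\epsilon h$ and let $\epsilon\to0$. This shows that
$$\Lambda_n(h)\to+\infty\quad\text{or}\quad\Lambda_n(h)\to-\infty. \tag{11}$$

*The functional.* The sets $E_N=\{h\in V:\Lambda_n(h)\ge0\text{ for all }n\ge N\}$ are closed. By (11), they and their negatives cover $V$. By Baire's theorem, some $E_N$ contains a closed ball of $V$ with center $v\ne0$ and radius $\delta>0$. Put $a(n)=\Lambda_n(v)$. Then $a(n)\to+\infty$, and
$$|\Lambda_n(h)|\le\delta^{-1}\|h\|\,a(n)\qquad(h\in V,\ n\ge N).$$
Fix $h\in V$. For each real $x$, the sequence $\Lambda_n(h-xv)$ is identically zero or eventually of one sign. So no $x$ lies strictly between the lower and upper limits of the bounded sequence $\Lambda_n(h)/a(n)$. This sequence therefore converges. Its limit $\ell(h)$ is a bounded linear functional with $\ell(v)=1$.

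*Scaling.* If $\ell(h)>0$, then $\Lambda_n(h)\to+\infty$. By (3), also $\Lambda_n(T_\lambda h)\to+\infty$, so $\ell(T_\lambda h)\ge0$. Apply this to $v+xh$, with $h\in\ker\ell$ and $x$ any real number. It follows that $\ell\circ T_\lambda$ vanishes on $\ker\ell$. Hence $\ell\circ T_\lambda=\rho(\lambda)\ell$ with $\rho(\lambda)\ge0$. The function $\rho$ is multiplicative, and it is bounded by $\|\ell\|\|v\|$. So $\rho\le1$ and $\rho$ is nondecreasing.

*Growth.* Let $m(x)=\inf_{n\ge x}a(n)$. Fix $0<\theta<1/2$ and $\rho'>\rho(1/2)$. The sequence $a$ is bounded below and tends to infinity. So for $B\sim\mathrm{Bin}(n,1/2)$, (3) gives
$$(\rho(1/2)+o(1))\,a(n)=\mathbb E\,a(B)\ge(1-o(1))\,m(\theta n).$$
Thus $m(x/\theta)\ge m(x)/\rho'$ for large $x$. Iterate this, and then let $\theta\uparrow1/2$ and $\rho'\downarrow\rho(1/2)$. We obtain
$$\liminf_n\frac{\log a(n)}{\log n}\ge\gamma:=-\log_2\rho(1/2).$$
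Since $a(n)=O(n)$, we have $0\le\gamma\le1$. Multiplicativity and monotonicity now give $\rho(\lambda)=\lambda^\gamma$. ∎

**Proof of Lemma 6.** For $2^i\le k<2^{i+1}$ we have $\sqrt k\le2^{-i/2}\min(k,2^{i+2}-k)$. Hence
$$\sigma_n\le\sum_{i\ge0:\ 2^i<n}2^{-i/2}A(2^{i+2}).$$
The ratio of consecutive terms tends to $2^{\gamma-1/2}$. So the sum is $O(A(n)/\sqrt n)$ if $\gamma>1/2$, and at most $n^{o(1)}$ otherwise. The lower bounds are (5) and $\sigma_n\ge c$.

Suppose $D_1$ is regular. Since $\chi\in V_1=Q_1L^\infty$, (7) shows that $A(t)/F_1(t)$ has a finite limit. The limit is nonzero because $|F_1(t)|\le\|h_1\|A(t)$ by (5). ∎

## C Proofs of the Technical Claims in Appendix B

**Proof of Claim 1.** Let $U_i$ be the value of $U^f$ for item $i$. Put
$$Z'=\sum_iy_i\mathbf 1\{U_i\le k/n\},\qquad N'=\sum_i\mathbf 1\{U_i\le k/n\}.$$
The set of the top $k$ items and the set counted by $N'$ are nested, so $|Z_k^f-Z'|\le|N'-k|$. Both $Z'$ and $N'$ are sums of independent $[0,1]$-valued variables with total variance at most $k$. Their means are $n\int_0^{k/n}\eta^f$ and $k$. For $0<x\le k$, Bernstein's inequality gives
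$$\Pr[|Z_k^f-\mathbb EZ'|>2x]\le4e^{-x^2/(3k)}.$$
For $x>k$ the probability is zero, since $Z_k^f$ and $\mathbb EZ'$ lie in $[0,k]$. Integrating the tail proves the first bound, and also $\|\Xi_k\|_p\le C_0\sqrt{pk}$ for a suitable $C_0$. Finally, $\Xi_n=0$, and for $k<n$ the variable $-\Xi_k$ equals $\Xi_{n-k}$ for the pair $-f_0,-f_1$. ∎

**Proof of Claim 2.** We use the blocking argument of [12]. Split the indices into $q$ blocks of size at most $n/q$. For a block $I$ let $S_I=\sum_{r\in I}a_r\varepsilon_r$. It is symmetric and satisfies $\mathbb ES_I^4\le3(\mathbb ES_I^2)^2$. By the Paley–Zygmund inequality, with probability at least $3/32$,
$$S_I\ge\tfrac12\Big(\sum_{r\in I}a_r^2\Big)^{1/2}\ge\tfrac12\sqrt{q/n}\sum_{r\in I}a_r.$$
The blocks are independent, and $3/32>e^{-3}$. ∎

## D Proofs of Theorem 3 and the Corollaries

**Proof of Theorem 3.** Put $\beta_0=0$ and $\beta_{j+1}=\inf(\Sigma\cap(\beta_j,\infty))$, with $\inf\emptyset=\infty$. Then $\beta_1=\beta$, because $\nu$ has no atom at $0$. For finite $\beta_j$, induction gives $\Sigma\cap[0,\beta_j]\subseteq\{\beta_0,\dots,\beta_j\}$.

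*Computing $D_j$.* We show by induction on $j\ge1$ that if $\beta_j<1$, then $D_j$ is regular of order $1-\beta_j$. Fix $\theta\in(\beta_j,1)$, and let $G(t)=\int t^{-s}\nu(ds)$. For $t\ge2$,
$$|D_0(t)-G(t)|\le G(t)-G(t+2),\qquad\int_{[\theta,\infty)}t^{-s}\nu(ds)\le G(2)(t/2)^{-\theta}. \tag{12}$$
The first bound is integrable over $[2,\infty)$, and the second is valid for any $\theta>0$. Therefore
$$D_0(t)=\int_{(0,\theta]}t^{-s}\nu(ds)+e_0(t),\qquad\int_0^t|e_0|=O(t^{1-\theta}).$$
Step $i$ of (1), with $\gamma_i=1-\beta_i$, multiplies $t^{-s}$ by $(\beta_i-s)/(2-s)$. It multiplies the $L^1(0,t)$ norm of the remainder by at most $3$. So $D_j=(-1)^jG_j+e_j$, where $\int_0^t|e_j|=O(t^{1-\theta})$ and
$$G_j(t)=\int t^{-s}\nu_j(ds),\qquad\nu_j(ds)=\mathbf 1_{(0,\theta]}(s)\prod_{i<j}\frac{s-\beta_i}{2-s}\,\nu(ds).$$

The product vanishes on $\Sigma\cap[0,\beta_{j-1}]$ and is positive on $(\beta_{j-1},\theta]$. Thus $\nu_j$ is a finite positive measure whose support has minimum $\beta_j$. It follows that $G_j(t)=t^{-\beta_j+o(1)}$, and that the probability measures $t^{-s}\nu_j(ds)/G_j(t)$ converge weakly to the point mass at $\beta_j$. For $g\in L^\infty$,
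$$\int_0^tG_j(x)g(x/t)\,dx=\int t^{1-s}\hat g(1-s)\,\nu_j(ds)=tG_j(t)\big(\hat g(1-\beta_j)+o(1)\big).$$
The contribution of $e_j$ is $o(tG_j(t))$. Hence $D_j$ is regular, with
$$\gamma_j=1-\beta_j,\qquad F_j(t)\sim(-1)^j\,tG_j(t)/\gamma_j. \tag{13}$$

*Infinite $\Sigma^*$.* Each set $\Sigma\cap[0,\beta_j]$ is finite, so induction gives $\beta_j<\beta^*$ for all $j$. Thus (a) holds. By (13) and Lemma 6, $|F_j(n)|=n^{1-\beta_j+o(1)}$ and $\sigma_n=n^{1-\beta^*+o(1)}$. So (c) holds, and Theorem 2 covers all Hölder pairs.

It remains to compare (b) with the series in part 1. If $\sup_j\beta_j<1$, both diverge. Indeed, either the $\beta_j$ with $j\ge1$ are distinct points of $\Sigma^*$, or one of them is an accumulation point of $\Sigma^*$. If $\beta_j\to1$, then $\beta_1,\beta_2,\dots$ lists $\Sigma^*$ without repetition, and the two series agree from $j=1$ on.

*Finite $\Sigma^*$.* Choose a nonzero $h\in C^\infty$ with compact support in $(0,1)$ such that $\int h=0$ and $\hat h(1-s)=0$ for all $s\in\Sigma^*$. This is possible because these are finitely many linear conditions. The exponents in $\Sigma^*$ contribute nothing to $\int G(x)h(x/n)\,dx$. So (12), with $\theta=\beta^*$, gives $R_n(h)=O(n^{1-\beta^*})$.

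Suppose $\beta^*<1$. Then $\beta<1/2$, and $\beta$ is isolated in $\Sigma$, hence an atom of $\nu$. By (13) and Lemma 6,
$$\sigma_n\asymp A(n)/\sqrt n\asymp n^{1/2-\beta}=n^{1-\beta^*}.$$
Lemma 2(2) applies to $h/(2\|h\|)$ with a constant $q$. So $\mathrm{err}(n)$ does not tend to $0$.

Suppose $\beta^*=1$. The variable $U_{(r)}$ has mean $r/(n+1)$ and variance at most $1/n$. By Taylor's formula, both $\mathbb Eh(U_{(r)})$ and $\int_{r-1}^rh(x/n)\,dx$ equal $h(r/n)+O(1/n)$, uniformly in $r$. Hence $\Lambda_n(h)=R_n(h)+O(1)=O(1)$. By Lemma 2(1), the test pair of a small multiple of $h$ is not consistently distinguishable. ∎

**Remark.** The last argument applies to $D(r)=r^{-\beta}$, $0<\beta<1$, and the quadratic polynomial $h$ with $h(0)=1$ and $\hat h(1)=\hat h(1-\beta)=0$, since again $R_n(h)=O(1)$. For $\beta>2/3$, the resulting test pair satisfies the second sufficient condition in [17, Theorem 4]. That condition is therefore not sufficient as stated. The main theorem of [17] is not affected.

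**Proof of Corollary 1.** We have $A(t)=2F_0(t/2)-F_0(t)$ and $F_0(t)/t\to D(\infty)$. Telescoping gives
$$\int_0^t\big(D_0(x)-D(\infty)\big)\,dx=\sum_{i\ge1}2^{-i}A(2^it).$$
By Theorem 2 and Lemma 6, $A(2^i\lambda t)/A(2^it)\to\lambda^{\gamma_1}$ as $t\to\infty$, uniformly in $i\ge1$. So the integral is regularly varying with index $\gamma_1\in(0,1]$. Its integrand is monotone, and is therefore regularly varying with index $\gamma_1-1$ by the monotone density theorem [2, Theorem 1.7.2]. ∎

**Proof of Corollary 2.** Universality follows from Theorem 3, with $\nu$ equal to Lebesgue measure on $(\beta,\infty)$. Summation by parts, Claim 1 and the Cauchy–Schwarz inequality give
$$\|\mathrm{DCG}_D(f,S_n)-R_n(\eta^f)\|_1\le C_0\Big(\sum_{k<n}\mu_k\sqrt k+D(n)\sqrt n\Big)\le C_0\sqrt{D(1)F_0(n)}.$$
The function $D_0$ is regular of order $1-\beta$. So $F_0(n)\to\infty$ and $R_n(\eta^f)/F_0(n)\to(1-\beta)\int_0^1\eta^f(u)u^{-\beta}du$. The ideal DCG is $F_0(\sum_{i\le n}y_i)$, which is almost surely asymptotic to $\pi^{1-\beta}F_0(n)$. ∎

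## E Proofs of the Error Rate Theorems

The constant in Theorem 1 requires a linear approximation of $Z_k^f$ in high moments, for a curve that is merely measurable. The following claim provides it, and is proved at the end of this appendix.

**Claim 3.** *Let $p=p_n\to\infty$ with $p=o(n)$. Let $u\in(0,1)$ be a Lebesgue point of $\eta=\eta^f$. Put $k=\lceil nu\rceil$ and $B(x)=\sum_{i\le n}(y_i-\eta(u))\mathbf 1\{U_i\le x\}$, where $U_i$ is the value of $U^f$ for item $i$. Then*
$$\Big\|Z_k^f-n\int_0^{k/n}\eta-\big(B(u)-\mathbb EB(u)\big)\Big\|_p=o(\sqrt{np}).$$

We also use the classical moderate deviation theorem [5, Theorem 3.7.1]. If $\Psi_1,\Psi_2,\dots$ are i.i.d., bounded and centered with variance $s^2$, and $p$ is as in Claim 3, then for $x>0$,
$$\frac1p\log\Pr\Big[\sum_{i\le n}\Psi_i\le-x\sqrt{np}\Big]\to-\frac{x^2}{2s^2}. \tag{14}$$
The limit is $-\infty$ if $s=0$.

**Proof of Theorem 1.** *The signal.* The standard discount is the mixture with $\nu$ equal to Lebesgue measure, so it is universal by Theorem 3. All $\beta_j$ are $0$, and all $\gamma_j$ are $1$. Here $G_j(t)=\int_0^\theta t^{-s}(s/(2-s))^j\,ds$. So (13) and Lemma 6 give
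$$F_j(n)\sim\frac{(-1/2)^j\,j!\,n}{\log^{j+1}n},\qquad\sigma_n\asymp\frac{\sqrt n}{\log^2n}.$$
We have $\hat\Delta^{(k)}(1)=(-1)^km_k$. Thus $K$ is the order of the zero of $\hat\Delta$ at $1$. It is finite, and it is the index $K$ in (8). By (7), the function $g$ in (8) has $\hat g(1)=(-2)^Km_K/K!$. Hence
$$R_n(\Delta)\sim m_K\,n/\log^{K+1}n. \tag{15}$$
This identifies the winner. If $K=1$, then (2) gives $\mathrm{err}(N)\le e^{-cN}$. If $Y$ takes finitely many values, then with probability at least $e^{-CN}$ all labels in $S_N$ agree, and in that case $W_N=0$. This proves part 1.

*Linearization.* Let $K\ge2$. By symmetry, assume $m_K>0$. Put $p=p_n=n/\log^{2K-2}n$, so that $R_n(\Delta)\log^2n\sim m_K\sqrt{np}$ by (15). By (10),
$$(W_n-R_n(\Delta))\log^2n=\int_0^1w_n(u)\,\Xi_{\lceil nu\rceil}\,du,\qquad w_n(u)=n\mu_{\lceil nu\rceil}\log^2n.$$
Fix a small $\epsilon>0$. Since $\mu_k\sim1/(k\log^2k)$, we have $w_n(u)\to1/u$ uniformly on $[\epsilon,1]$. By Claim 1, the integral over $(0,\epsilon)$ has $L^p$ norm at most
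$$C_0\sqrt p\,\log^2n\sum_{k\le\epsilon n+1}\mu_k\sqrt k\le3C_0\sqrt{\epsilon np}$$
for large $n$.

Let $\zeta(u)$ be the random variable
$$(Y-\eta^{f_0}(u))\mathbf 1\{U^{f_0}\le u\}-(Y-\eta^{f_1}(u))\mathbf 1\{U^{f_1}\le u\}$$
minus its mean, and let $\zeta_i(u)$ be its value for item $i$. By Claim 3, for almost every $u$,
$$\Big\|\Xi_{\lceil nu\rceil}-\sum_{i\le n}\zeta_i(u)\Big\|_p\Big/\sqrt{np}\to0.$$
This ratio is bounded uniformly in $u$ and large $n$, by Claim 1 and Hoeffding's inequality. Put $\Psi_i=\int_\epsilon^1\zeta_i(u)\,du/u$. Minkowski's integral inequality and dominated convergence give, for large $n$,
$$(W_n-R_n(\Delta))\log^2n=\sum_{i\le n}\Psi_i+\mathcal E_n,\qquad\|\mathcal E_n\|_p\le4C_0\sqrt{\epsilon np}.$$

The $\Psi_i$ are i.i.d., bounded and centered. Their variance tends to $\tau^2$ as $\epsilon\to0$, because before centering they are dominated by the square integrable variable $\log(1/U^{f_0})+\log(1/U^{f_1})$.

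*The exponent.* By Markov's inequality, $\Pr[|\mathcal E_n|>\epsilon^{1/4}\sqrt{np}]\le(4C_0\epsilon^{1/4})^p$. Put
$$P_\pm=\Pr\Big[\sum_{i\le n}\Psi_i\le-(m_K\pm2\epsilon^{1/4})\sqrt{np}\Big].$$
For large $n$ we obtain
$$P_+-(4C_0\epsilon^{1/4})^p\le\Pr[W_n\le0]\le P_-+(4C_0\epsilon^{1/4})^p.$$
Apply (14) and let $\epsilon\to0$. Since $\log(4C_0\epsilon^{1/4})\to-\infty$, this gives
$$p_n^{-1}\log\Pr[W_n\le0]\to-m_K^2/(2\tau^2).$$
For large $N$, $\mathrm{err}(N)$ lies between $\Pr[W_N\le0]$ and $\sum_{n\ge N}\Pr[W_n\le0]$. The sequence $p_n$ is eventually increasing, and $\sum_ne^{-\delta p_n}<\infty$ for every $\delta>0$. So $\sum_{n\ge N}e^{-xp_n}=O(e^{-(x-\delta)p_N})$ for $0<\delta<x$. The limit in part 2 follows.

*Positivity of $\tau$.* Let $Y$ be binary and $K\ge2$. Fubini's theorem gives $\mathbb E(\psi_0-\psi_1)=m_1=0$. So $\tau=0$ would imply $\psi_0=\psi_1$ almost surely. It suffices to show that the law of $(Y,\psi_i)$ determines $\eta^{f_i}$.

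Put $a(x)=\int_0^x(1-\eta^{f_i}(e^{-t}))\,dt$. For $z\ge0$ put $x_z=\sup\{x:a(x)\le z\}\in[0,\infty]$. When $Y=1$ we have $\psi_i=a(\log(1/U^{f_i}))$. Hence
$$\mathbb E\big[Ye^{\psi_i}\mathbf 1\{\psi_i\le z\}\big]=\int_0^{x_z}(1-a'(x))e^{a(x)-x}dx=1-e^{z-x_z}.$$
The law thus determines every $x_z$. These determine the continuous nondecreasing function $a$, and $a$ determines $\eta^{f_i}$ almost everywhere. ∎

**Proof of Theorem 4.** (1) If $D$ is not universal, any substantially different pair that it fails to distinguish will do. Suppose $D$ is universal. We have $h_2=Q_1J_{\gamma_1}\mathbf 1$, and the transform of $J_{\gamma_1}\mathbf 1$ vanishes at $\gamma_1$. By (7), (a) and Lemma 6, $R_n(h_2)=o(A(n))$ and $A(n)\to\infty$. By (5), also $\sigma_n=o(A(n))$. So Lemma 2(2) applies to $h_2/(2\|h_2\|)$ with some $q=o(n)$.

(2) Choose integers $N_1\ge2$ and $N_{k+1}\ge2N_k$ such that $\omega(n)\ge e^k$ for all $n\ge N_k$. Let $\kappa(n)=k$ for $N_k\le n<N_{k+1}$. Define
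$$s_k=\frac1{2k},\qquad c_1=1,\qquad c_{k+1}=\frac{c_k}{2N_{k+1}},\qquad D(r)=\sum_kc_k(1+r)^{-s_k}.$$
This discount is universal by Theorem 3, and all $\beta_j$ are $0$. By (13) with $\theta=1/2$, and by Lemma 6,
$$|F_j(n)|\asymp n\sum_ic_is_i^jn^{-s_i},\qquad\sigma_n\asymp|F_1(n)|/\sqrt n.$$
For $k=\kappa(n)$ we have
$$\sum_{i>k}c_is_in^{-s_i}\le s_kc_k/N_{k+1}\le c_ks_kn^{-s_k}.$$
So the terms with $i\le k$ make up at least half of the sum for $j=1$. This gives $|F_K(n)|\ge c\,s_k^{K-1}|F_1(n)|$, and therefore $F_K(n)^2/\sigma_n^2\ge cn/\kappa(n)^{2K}$.

Put $x_N=N/\kappa(N)^{2K}$. For $n\ge N\ge N_1$ we have $\kappa(n)\le\kappa(N)(2+\log_2(n/N))$, so $n/\kappa(n)^{2K}\ge c\,x_N\sqrt{n/N}$. Now (2) gives $\mathrm{err}(N)=O(Ne^{-cx_N})$. Since $\kappa(N)\le\log_2N$, this is at most $e^{-cx_N/2}$ for large $N$. Since $\kappa(N)\le\log\omega(N)$, we have $cx_N/2\ge N/\omega(N)$ for large $N$. ∎

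**Proof of Claim 3.** We have $Z_k^f=k\eta(u)+B(U_{(k)})$ and $\mathbb EB(u)=n\int_0^u(\eta(x)-\eta(u))\,dx$. So the variable to be estimated is $\varrho+O(1)$, where $\varrho=B(U_{(k)})-B(u)$. Since $|\varrho|\le|\#\{i:U_i\le u\}-k|$, Hoeffding's inequality gives $\|\varrho\|_{2p}\le C\sqrt{np}$.

Fix an integer $L\ge1$, and let $\delta=L\sqrt{p/n}$, which tends to $0$. By Hoeffding's inequality, the event $|U_{(k)}-u|>\delta$ has probability at most $2e^{-2L^2p}$. By the Cauchy–Schwarz inequality, this event contributes at most $2Ce^{-L^2}\sqrt{np}$ to $\|\varrho\|_p$.

Divide $[u-\delta,u+\delta]$ into $2L^2$ equal cells. Outside the event above,
$$|\varrho|\le\max_x|B(x)-B(u)|+\max_I\#\{i:U_i\in I\},$$
where $I$ ranges over the cells and $x$ over their endpoints. Because $u$ is a Lebesgue point, each $B(x)-B(u)$ has mean $o(n\delta)=o(\sqrt{np})$. Each cell count has mean $\sqrt{np}/L$.

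Each of these finitely many variables is a sum of independent terms bounded by $1$, with total variance at most $n\delta$. By Bernstein's inequality, its deviation from its mean has $L^p$ norm $O(\sqrt{n\delta p}+p)=o(\sqrt{np})$. Altogether,
$$\limsup_n\frac{\|\varrho\|_p}{\sqrt{np}}\le2Ce^{-L^2}+\frac1L.$$
Letting $L\to\infty$ completes the proof. ∎
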